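# Arbitrarily Weak Recurrent Excitation Destabilizes the Self-Organized Gaussian Attractor in the Slow-Tutor Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Emina and Kropff, Hebbian plasticity produces the Gaussian feedforward and recurrent weights of a continuous attractor, and simulations suggest that these are stable when the tutor input dominates. We determine how far this stability extends in the averaged learning equations, for a slow tutor and decay exponent $\beta=1/2$. Without recurrence, the Gaussian solution of the continuum model is linearly stable at every inhibition strength. If plastic recurrent synapses carry any fraction $f>0$ of the current, it is linearly unstable. We exclude only one degenerate parameter curve, on which recurrence dominates. For small $f$, the growth rate is at least of order $f^{5/3}\ln(1/f)$. We then bound what finite networks can achieve when inhibition and recurrence are both weak and their ratio $\theta$ is large and nonresonant. For track period $L$ and input width $\sigma_R$ fixed, every linearly stable equilibrium with near-Gaussian tuning consists of at most $(L/\pi\sigma_R)\sqrt{2\ln\theta}+O(1)$ assemblies of identical neurons and a bounded number of other neurons, however large the network. Equally spaced assemblies attain this bound up to the additive constant.

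## I. Introduction

Continuous attractor networks represent a variable such as position by a bump of activity that can rest anywhere on a manifold. They usually rely on translation-invariant connectivity, and small errors in the weights reduce the continuum to a few preferred states [2]. Plasticity can correct such errors only if the invariant connectivity is a stable equilibrium of learning.

Earlier work has studied this question with one set of synapses held fixed. Takeuchi and Amari [3] trained feedforward weights under fixed lateral connections. They found that a continuous map is stable for some parameters and breaks into columns for others (see also [4]). Bernacchia [5] trained recurrent weights under fixed input tuning, and found that a continuous attractor can be stable when the external input is strong enough.

Emina and Kropff [1] let both sets of synapses learn, in the tractable network with quadratic activation and divisive normalization [6]. They derived Gaussian equilibria and examined their stability in two ways. For the feedforward network, they computed a spectrum numerically after omitting the term through which inhibition couples different neurons. For the recurrent network they used simulations, which showed a region of stable attractors where the tutor dominates. Neither the effect of inhibition nor the boundary of this region was obtained analytically.

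Related questions arise for interacting particles. Analytic confining potentials have discrete steady states [7], and the number of points in a global minimizer has been bounded for mildly repulsive potentials [8]. These results do not count the clusters in the stable states that arise below.

Here we settle both stability questions for the quasi-static, averaged dynamics used in the stability analysis of [1]. Stability extends to every inhibition strength, but arbitrarily weak plastic recurrence destroys it. In contrast to [5], a strong tutor does not prevent this. We then find the largest number of assemblies that a weakly coupled network with near-Gaussian tuning can hold stably.

## II. Results

### A. The Model with Feedforward and Recurrent Plasticity

We take $\beta=1/2$, the value used for the recurrent network in [1]. The tutor is slow, so the potential and adaptation variables are at equilibrium at each tutor position $z$. Learning is averaged over $z$. As in [1], integrals extend over the real line.

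Lengths are in units of $\sigma_R$. We write $G_1=G,\ G_2,\dots$ for centered Gaussian densities, with the variance as subscript. Let $S(U)=cU^2$ with $c=\sqrt{8\pi}$, so that $S(G_2)=G$. For neurons of density $\rho$, the activity satisfies

$$
U_i=G*J_i+\frac{\epsilon}{\rho}\sum_jW_{ij}r_j,\qquad r_i=\frac{S(U_i)}{B},\qquad B=1+\frac k\rho\sum_jS(U_j), \tag{1}
$$

where $U_i$, $r_i$ and $B$ depend on $z$, and sums include $j=i$. With $\bar r_i=\int r_i\,dz$, the learning rules are

$$
\tau_J\dot J_i=G*r_i-\bar r_i\sqrt{J_i/c},\qquad \tau_W\dot W_{ij}=\int r_ir_j\,dz-\bar r_i\sqrt{W_{ij}/c}. \tag{2}
$$

These are the equations of [1] in the units $J_0=A_R^2/(c\alpha_J^2)$, $U_0=\rho_{\rm in}A_RJ_0/(1+m)$, $r_0=U_0^2/c$ and $W_0=r_0^2/(c\alpha_W^2)$. The recurrent coupling is $\epsilon=\rho W_0r_0/[(1+m)U_0]$, and our $k$ is $\rho r_0$ times theirs.

In the continuum model, neurons are labeled by $x$ and $\rho^{-1}\sum_j$ becomes $\int dx'$. With inputs labeled by $y$, the Gaussian equilibrium is

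$$
J=G(y-x),\quad W=\nu^2G(x'-x),\quad U=\frac{G_2(z-x)}{1-f},\quad r=\nu G(z-x). \tag{3}
$$

Here $f\in[0,1)$ is the recurrent fraction of the current, and

$$
B=1+\frac{k}{(1-f)^2},\qquad \nu=\frac1{B(1-f)^2},\qquad \epsilon\nu^3=\frac f{1-f}.
$$

We parametrize these equilibria by $f$ and $B>1$. A *mode* is a nonzero solution of the linearized equations proportional to $e^{\lambda t}$. An equilibrium is *linearly stable* if no mode has $\operatorname{Re}\lambda>0$. Modes of Eq. (3) are indexed by a wavenumber $q$ along $x$ (see Appendix A).

### B. Stability of the Feedforward Connectivity

Without coupling between neurons, each field can slide freely, so zero is an exact eigenvalue at every $q$. The inhibitory term omitted in [1] therefore decides stability, even when it is small.

**Theorem 1.** *For $f=0$ and every $B>1$, all modes of the feedforward weights in Eq. (3) have $\operatorname{Re}\lambda<0$, except the rigid translation of the whole code.*

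The proof is given in Appendix B.

### C. Instability with Recurrent Weights

Displacing the fields with wavenumber $q$ modulates their density. Inhibition pushes fields away from crowded regions, while recurrent excitation pulls them in. Both effects are attenuated at large $q$. Excitation is attenuated less, because it acts through the product of a weight profile and a rate profile, which is narrower than either.

**Theorem 2.** *Let $0<f<1$, $B>1$, $B\ne2f$ and $\tau_J,\tau_W>0$. For all sufficiently large $q$, the equilibrium (3) has a mode with*

$$
T\lambda=q^2\left[(1+o(1))\,f\,e^{-q^2/3}-(1+o(1))\,\kappa\,e^{-5q^2/6}\right], \tag{4}
$$

*where*

$$
\kappa=\frac{B-1}{B-2f},\qquad T=\left(\tfrac32\right)^{3/2}\left[(1-f)\frac{\tau_J}{\nu}+f\tau_W\right].
$$

*Hence the equilibrium is linearly unstable. For fixed $B,\tau_J,\tau_W$, the errors tend to zero as $q\to\infty$ uniformly in $0<f\le1/2$. For small $f$, the mode with $q^2=2\ln(2/f)$ satisfies*

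$$
\operatorname{Re}\lambda\ \ge\ \frac{1}{2T}\,f^{5/3}\ln\frac1f. \tag{5}
$$

The proof is given in Appendix C. It assumes neither weak inhibition nor weak recurrence, so it includes networks whose learned weights can sustain a bump on their own. On the excluded curve $B=2f$, the linearization of Eq. (1) is singular. This cannot happen when the tutor supplies at least half of the current.

### D. The Number of Stable Assemblies

We next ask how closely a stable finite network can approximate the continuum. We consider $N$ neurons per period $L$, so that $\rho=N/L$ and neuron $i+N$ is neuron $i$ shifted by $L$. Perturbations have the same periodicity.

An equilibrium is *near-Gaussian* if each neuron has a center $x_i$ with

$$
\sup_z e^{|z-x_i|}\,|r_i(z)-G(z-x_i)|\le\delta_0,
$$

where $\delta_0$ is a small absolute constant. No assumption is made on the arrangement of the centers. An *assembly* is a maximal set of two or more neurons with exactly the same tuning curve. Define

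$$
\theta=\frac k\epsilon,\qquad q_c=\sqrt{2\ln\theta},\qquad n_*=\frac{Lq_c}{\pi}.
$$

We call $\theta$ *nonresonant* if $q_c$ is at distance at least $1/q_c$ from $(2\pi/L)\mathbb Z$. This excludes a vanishing fraction of the large values of $q_c$.

**Theorem 3.** *For each $L$ there are constants $\theta_L$ and $C_L$ with the following property. Fix a nonresonant $\theta\ge\theta_L$ and $\tau_J,\tau_W>0$. For all sufficiently small $\epsilon>0$, with a threshold independent of $N$:*

*(a) Every linearly stable near-Gaussian equilibrium has, per period, at most $n_*+C_L$ assemblies and at most $2n_*+C_L$ distinct tuning curves.*

*(b) For every integer $n$ with $n_*/2<n\le n_*-2$ and every multiple $N\ge2n$ of $n$, there is a near-Gaussian equilibrium with $n$ equally spaced assemblies per period. All its modes decay, except rigid translation.*

The proof is given in Appendix D. The smallest attainable mean spacing of assemblies is thus asymptotic to $\pi\sigma_R/\sqrt{2\ln\theta}$. Adding neurons does not reduce it, and halving it requires raising $\theta$ to the fourth power.

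## III. Discussion

For a slow tutor, feedforward plasticity and divisive inhibition maintain a continuous Gaussian code. The recurrent synapses that would turn this code into a memory also make neighboring fields attract one another. A stronger tutor slows the resulting instability, but does not remove it.

The instability can be slow enough to escape a simulation. For $f=0.01$ and strong inhibition, the leading terms of Eq. (4) give a growth time of about $600\,T$, at a wavelength of about $2\sigma_R$. The Gaussian attractor may therefore be a useful transient of learning, particularly if plasticity is later reduced.

Our results concern linear stability at $\beta=1/2$. We have not shown that trajectories converge to the assemblies of Theorem 3. That theorem requires weak coupling, and we have no sharp count for self-sustaining networks. Finally, the simulations of [1] use a finite tutor speed, at which adaptation distorts the bump. That regime is not covered here.

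## Appendix A: Hermite Polynomials and the Linearized Dynamics

Let $\mathcal H=L^2(G_{2/3}(\xi)\,d\xi)$, with inner product conjugate-linear in the first argument. Define the bounded operators

$$
P\phi=\frac{G*(G\phi)}{G_2},\qquad (X\phi)(\xi)=e^{iq\xi}\phi(-\xi),\qquad \Lambda\phi=\int G\phi\,d\xi,
$$

where $\Lambda\phi$ is regarded as a constant function. The operator $X$ is unitary, $X^2=1$, and $P\Lambda=\Lambda^2=\Lambda$.

The value $P\phi(\xi)$ is the mean of $\phi$ under a Gaussian of mean $\xi/2$ and variance $1/2$. By Mehler's formula, $P$ is self-adjoint on $\mathcal H$ and multiplies the Hermite polynomial of degree $n$ by $2^{-n}$. The same spectrum underlies the fixed-weight analysis in [6].

Write the relative perturbations $\delta J/J$, $\delta W/W$, $\delta U/U$ and $\delta r/r$ as $e^{\lambda t+iqx}$ times $a(y-x)$, $w(x'-x)$, $u(z-x)$ and $s(z-x)$, all in $\mathcal H$. Equation (1) implies

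$$
1/B=1-k\rho^{-1}\textstyle\sum_jr_j. \tag{A1}
$$

Linearizing Eqs. (1) and (2) gives

$$
\begin{aligned}
u&=(1-f)Pa+fPw+fXPXs,\\
s&=2u-(B-1)X\Lambda Xs,\\
(1+\lambda t_Jh)\,a&=2(P-\Lambda)s,\\
(1+\lambda t_Wh)\,w&=2(P-\Lambda+XP)s.
\end{aligned} \tag{A2}
$$

Here $h=e^{-\xi^2/4}$, $t_J=\sqrt8\,\tau_J/\nu$ and $t_W=\sqrt8\,\tau_W$. Each $X$ exchanges the two arguments of a perturbation, as needed when one integrates over the first.

Gaussian integration gives

$$
PX1=XPX1=e^{-q^2/4+iq\xi/2},\qquad PX\xi+XPX\xi=-iq\,PX1. \tag{A3}
$$

With $g=G_{3/4}/G_{2/3}$, for which $\|g\|^2=8/\sqrt{63}<1.008$, it also gives

$$
\Lambda P\phi=\langle g,\phi\rangle,\qquad \Lambda XP\phi=\langle v_2,\phi\rangle,\qquad v_2=e^{-q^2/3+2iq\xi/3}g. \tag{A4}
$$

We will also use

$$
\|PXP\|\le\gamma\equiv e^{-q^2/5}. \tag{A5}
$$

To prove this, draw $\xi$ from $G_{2/3}$, and then draw $\xi_1,\xi_2$ independently from the Gaussian of mean $\xi/2$ and variance $1/2$. We have $\langle\phi,PXP\psi\rangle=\mathbb E[\overline{\phi(\xi_1)}e^{iq\xi}\psi(-\xi_2)]$. Given $\xi_1$ and $\xi_2$, the variable $\xi$ is Gaussian with variance $2/5$. Conditioning and the Cauchy–Schwarz inequality yield Eq. (A5).

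Finally, let $A=4(P^2-\Lambda)$ and $\ell\phi=\tfrac32\langle\xi,\phi\rangle$. Then $A\xi=\xi$, $\ell\xi=1$, $\ell P=\ell/2$ and $\ell A=\ell$. We have $A1=0$, and modulo constants $A$ is diagonal with eigenvalues $4^{1-n}$. Hence $1-A$ is invertible on $\ker\ell$.

## Appendix B: Weight Stability with Global Inhibition

For $f=0$, the second line of Eq. (A2) gives $s=2(1-\kappa X\Lambda X)Pa$, with $\kappa=1-1/B\in(0,1)$. Put $v_1=(P-\Lambda)X1$. The inner product of the third line with $a$ is

$$
-\lambda t_J\langle a,ha\rangle=\langle a,[1-4(P-\Lambda)P]a\rangle+4\kappa\langle a,v_1\rangle\langle v_2,a\rangle. \tag{B1}
$$

Write $a=a_0+a_1\xi+a_\perp$, with $a_\perp$ orthogonal to $1$ and $\xi$. By the spectrum of $P$ and Eq. (A4), the real part of the first term on the right is at least

$$
|a_0|^2+\tfrac34\|a_\perp\|^2-4\|g-1\|\,|a_0|\,\|a_\perp\|\ \ge\ \tfrac34|a_0|^2+\tfrac35\|a_\perp\|^2\equiv\Phi(a),
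$$

where we used $\|g-1\|^2<0.008$.

For the inhibitory term, set $b=e^{-q^2/6}\in(0,1]$. Direct integration gives

$$
\begin{aligned}
\langle1,v_1\rangle&=b^2-b^3,&\langle\xi,v_1\rangle&=iqb^2/3,&\|v_1\|^2&=b^3-2b^5+b^6,\\
\langle1,v_2\rangle&=b^3,&\langle\xi,v_2\rangle&=iqb^3/2,&\|v_2\|^2&=b^4\|g\|^2,
\end{aligned}
$$

and $\langle v_2,v_1\rangle=b^{57/16}-b^6$. Let $\alpha=3b/2$ and $v=(\alpha v_1-v_2)/\sqrt\alpha$. Then $v$ is orthogonal to $\xi$, and polarization gives

$$
4\operatorname{Re}\left[\langle a,v_1\rangle\langle v_2,a\rangle\right]\ge-|\langle v,a\rangle|^2.
$$

Since $b^{57/16}\ge b^4\ge b^6\ge b^7$,

$$
\|v\|^2=\tfrac23\|g\|^2b^3+\tfrac32b^4-b^6+\tfrac32b^7-2b^{57/16}\le0.672\,b^3.
$$

Also $|\langle1,v\rangle|^2=b^5(3b-1)^2/6$. By the Cauchy–Schwarz inequality,

$$
|\langle v,a\rangle|^2\le\tfrac13\left(5\|v\|^2-|\langle1,v\rangle|^2\right)\Phi(a).
$$

The expression in parentheses is less than $2.98$. For $b\le0.96$ this follows from the bound on $\|v\|^2$. For $b\ge0.96$ it follows from $5\|v\|^2\le3.36$ and $|\langle1,v\rangle|^2>0.48$.

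The right side of Eq. (B1) therefore has positive real part unless $a=a_1\xi$. In that case it equals $\tfrac23\kappa q^2b^5|a_1|^2$, which is positive unless $q=0$. The remaining mode is rigid translation, and Theorem 1 follows. ∎

The same estimate with $\kappa=0$ shows that an uncoupled neuron has no mode with $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$.

## Appendix C: The Growing Mode

We use a Lyapunov–Schmidt reduction as $q\to\infty$. For fixed $B,\tau_J,\tau_W$, all estimates are uniform in $0<f\le1/2$.

### 1. An approximate mode

Let $D_J=(1+\lambda t_Jh)^{-1}$, $D_W=(1+\lambda t_Wh)^{-1}$ and $K=2fP-(B-1)\Lambda$. Eliminating $a$, $w$ and $u$ from Eq. (A2) leaves $\mathcal L(\lambda)s=0$, where

$$
\mathcal L(\lambda)=1-4P[(1-f)D_J+fD_W](P-\Lambda)-4fPD_WXP-XKX.
$$

Because $h$ is bounded, $\mathcal L$ is analytic near $\lambda=0$, with bounds independent of $q$. At the origin,

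$$
\mathcal L(0)=1-A-4fPXP-XKX.
$$

Consider a displacement of the fields together with the inhibition it evokes,

$$
s_0=\xi+i\kappa q\,e^{-q^2/2}X1.
$$

Use Eq. (A3), $\Lambda X\xi=-iqe^{-q^2/2}$ and $(1-K)1=B-2f$. The terms proportional to $X1$ cancel, leaving the residual

$$
\varrho\equiv\mathcal L(0)s_0=2ifq\,PX1-4i\kappa q\,e^{-q^2/2}\left[(1+f)P^2X1-e^{-q^2/2}\right].
$$

We have $\|P^2X1\|=e^{-5q^2/16}$ and $\ell X1=iqe^{-q^2/3}$. Consequently,

$$
\|\varrho\|\le Cq\left(fe^{-q^2/4}+|\kappa|e^{-13q^2/16}\right),
$$

$$
\ell\varrho=-fq^2e^{-q^2/3}+\kappa(1+f)q^2e^{-5q^2/6}. \tag{C1}
$$

Put $\omega=q^2(fe^{-q^2/3}+|\kappa|e^{-5q^2/6})$. Since $\tfrac14+\tfrac15>\tfrac13$ and $\tfrac{13}{16}+\tfrac15>\tfrac56$,

$$
\gamma\|\varrho\|=o(\omega). \tag{C2}
$$

### 2. The exact mode

The operator $1-K$ is invertible. It multiplies constants by $B-2f\ne0$, and modulo constants its eigenvalues are $1-2^{1-n}f\ge1-f$. Define

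$$
\mathcal R=(1-XKX)^{-1}=1+XK(1-K)^{-1}X.
$$

Equations (A4) and (A5) give $KXP=O(\gamma)$. They also give $\ell XK=O(\gamma)$, because $\ell=2\ell P$ and $K=P[2f-(B-1)\Lambda]$. Using $A=4P(P-\Lambda)$, we obtain

$$
\mathcal R\mathcal L(\lambda)=1-A+O(\gamma+|\lambda|),\qquad \ell\mathcal R=\ell+O(\gamma). \tag{C3}
$$

Seek $s=s_0+\phi$ with $\ell\phi=0$. Since $1-A$ is invertible on $\ker\ell$, the component of $\mathcal R\mathcal Ls=0$ in $\ker\ell$ determines $\phi=O(\|\varrho\|+|\lambda|)$, analytically in $\lambda$. As $\ell(1-A)=0$, the remaining scalar equation is

$$
\ell\varrho+\lambda\,\ell\mathcal L'(0)s_0+O\big((\gamma+|\lambda|)(\|\varrho\|+|\lambda|)\big)=0. \tag{C4}
$$

Now $s_0=\xi+o(1)$, and

$$
\ell\mathcal L'(0)\xi=[(1-f)t_J+ft_W]\,\ell(h\xi)+ft_W\,\ell(hX\xi)=T+o(1).
$$

Here $\ell(h\xi)=(3/4)^{3/2}$, and $\ell(hX\xi)\to0$ by the Riemann–Lebesgue lemma.

On the disk $|\lambda|\le3\omega/T$, Eq. (C2) reduces Eq. (C4) to $T\lambda+\ell\varrho+o(\omega)=0$. Since $|\ell\varrho|\le2\omega$, Rouché's theorem gives a root with $T\lambda=-\ell\varrho+o(\omega)$. The corresponding weight perturbation is $a=\xi+o(1)\ne0$.

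The term proportional to $\kappa f$ in Eq. (C1) is $o(fq^2e^{-q^2/3})$, so Eq. (4) follows. Finally, take $e^{-q^2/2}=f/2$ and note that $\kappa\le1$ for $f\le1/2$. As $f\to0$,

$$
T\operatorname{Re}\lambda\ge(2^{-2/3}+o(1))\,f^{5/3}\ln(2/f),
$$

which implies Eq. (5) and proves Theorem 2. ∎

## Appendix D: Counting Assemblies

Wavenumbers now range over $q_0\mathbb Z$, with $q_0=2\pi/L$. Error bounds involving $\epsilon$ may depend on $L,\theta,\tau_J,\tau_W$, but not on $N$ or on the equilibrium.

### 1. The force on a test neuron

At equilibrium, Eq. (2) expresses the weights through the rates $\mathbf r=(r_j)$. By Eq. (A1), every $r_i$ then solves the same equation,

$$
r=\Big(1-\frac{\theta\epsilon}\rho\sum_jr_j\Big)\,S\Big(G*S\big(G*r/\bar r\big)+\frac\epsilon\rho\sum_jS\big(\textstyle\int rr_j/\bar r\big)\,r_j\Big).
$$

Write its right side as $\mathcal N(r)+\epsilon\mathcal V(r;\mathbf r)$, where $\mathcal N$ is the value at $\epsilon=0$.

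For complex $x$, let $\mathcal B_x$ be the space of continuous functions on $\mathbb R$ with finite norm $\sup_ze^{|z-\operatorname{Re}x|}|\varphi(z)|$. Both maps are analytic in $\mathcal B_x$ near $G^x=G(\cdot-x)$. Their bounds are uniform in $N$ if variations of $\mathbf r$ are measured by their root-mean-square norm over a period. Indeed, with $d_j=|\operatorname{Re}x-x_j|$, we have $|\int rr_j|\le C(1+d_j)e^{-d_j}$. This overlap enters squared, and $\rho^{-1}\sum_je^{-|z-x_j|/2}\le C$.

Define

$$
A_x=D\mathcal N(G^x),\qquad e_x=\partial_xG^x,\qquad \ell_x\varphi=\left(\tfrac32\right)^{3/2}\int(z-x)e^{-(z-x)^2/4}\varphi(z)\,dz.
$$

At $x=0$, these are $A$, $\xi$ and $\ell$ in the variable $\varphi=Gs$. Translation and analytic continuation give $\mathcal N(G^x)=G^x$, $\ell_xG^x=0$, $\ell_xe_x=1$ and $\ell_xA_x=\ell_x$.

The operator $A_x$ is compact, and $A_x\varphi$ is $G_2(z-x)$ times an entire function bounded on horizontal strips. A shift of contour therefore turns a solution of $A_x\varphi=\varphi$, $\ell_x\varphi=0$ into a solution of $As=s$, $\ell s=0$ in $\mathcal H$, which must vanish. Hence $1-A_x$ is invertible on $\ker\ell_x$.

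Hold the equilibrium $\mathbf r$ fixed. On any given horizontal strip, and for small $\epsilon$, the implicit function theorem gives a locally unique solution of

$$
r^x=\mathcal N(r^x)+\epsilon\mathcal V(r^x;\mathbf r)-\epsilon F_\epsilon(x)\,e_x,\qquad \ell_xr^x=0. \tag{D1}
$$

It is analytic in $x$, with $r^x=G^x+O(\epsilon)$ and $F_\epsilon=\ell_x\mathcal V(G^x;\mathbf r)+O(\epsilon)$. The force $F_\epsilon$ is $L$-periodic and real on the real axis.

Move each center by $O(\delta_0)$ so that $\ell_{x_i}r_i=0$. This is possible because $x\mapsto\ell_xG$ has a simple zero at the origin. For small $\delta_0$, local uniqueness gives

$$
r_i=r^{x_i},\qquad F_\epsilon(x_i)=0. \tag{D2}
$$

Thus distinct tuning curves occupy distinct zeros of $F_\epsilon$.

Let $m_q=N^{-1}\sum_{j=1}^Ne^{-iqx_j}$. Since $r_j=G^{x_j}+O(\epsilon)$, Poisson summation gives

$$
\mathcal V(G^x;\mathbf r)=G^x\sum_qm_qe^{iqx}\left[2PX1-\theta e^{-q^2/2}X1\right](z-x)+O(\epsilon).
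$$

Applying $\ell_x$, we find $F_\epsilon=F+O(\epsilon)$ on the strip, where

$$
F(x)=\sum_qiq\left(e^{-q^2/3}-\theta e^{-5q^2/6}\right)m_qe^{iqx}.
$$

In particular, $F'=-\sum_q\Omega(q)m_qe^{iqx}$, with

$$
\Omega(q)=q^2e^{-q^2/3}\left(1-e^{(q_c^2-q^2)/2}\right).
$$

The Jacobian of $(F(x_i))_i$ with respect to all the centers is the real symmetric matrix

$$
\mathcal M_{ij}=F'(x_i)\,\delta_{ij}+\frac1N\sum_q\Omega(q)e^{iq(x_i-x_j)}. \tag{D3}
$$

### 2. Reduction of the eigenvalue problem

Consider modes with $\varphi_i=\delta r_i\in\mathcal B_{x_i}$, and with $\operatorname{Re}\lambda\ge0$ or $|\lambda|$ small. By Eq. (2), the weight perturbations are their static responses to $\varphi$ divided by $1+2\lambda\tau_J\sqrt{cJ_i}/\bar r_i$ and $1+2\lambda\tau_W\sqrt{cW_{ij}}/\bar r_i$, respectively. Eliminating them gives an equation $\mathbf L(\lambda)\varphi=0$.

For $\operatorname{Re}\lambda\ge0$, the function $t\mapsto t/(1+\lambda t)$ on $t\ge0$ is 1-Lipschitz and bounded by $1/|\lambda|$. Hence $\mathbf L$ is uniformly within $O(\epsilon)$ of the block-diagonal operator for uncoupled Gaussian neurons, whose blocks tend to the identity as $|\lambda|\to\infty$. By Appendix B and the Fredholm alternative, these blocks are invertible for $\lambda\ne0$. For small $\epsilon$, only small $\lambda$ therefore need be considered.

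Write $\varphi_i=\zeta_i\,\partial_xr^x|_{x_i}+\chi_i$, with $\ell_{x_i}\chi_i=0$. Differentiating Eq. (D1) and using Eq. (D2), we see that $\mathbf L(0)$ sends the first term to

$$
-\epsilon F_\epsilon'(x_i)\,\zeta_ie_{x_i}-\epsilon\,D_{\mathbf r}\mathcal V(r_i;\mathbf r)[\zeta\,\partial_xr]. \tag{D4}
$$

This is $O(\epsilon)$, and its $\ell_{x_i}$ component is $-\epsilon(\mathcal M\zeta)_i+O(\epsilon^2)$. Eliminating $\chi$ as in Appendix C leaves

$$
\left[T_0\lambda-\epsilon\mathcal M+O\big((\epsilon+|\lambda|)^2\big)\right]\zeta=0,\qquad T_0=\left(\tfrac32\right)^{3/2}\tau_J, \tag{D5}
$$

with the error bounded in operator norm. All small roots are thus $O(\epsilon)$. We draw two consequences.

**(i)** Suppose a bounded contour stays at a distance from the spectrum of $\mathcal M$ that is bounded below independently of $N$ and $\epsilon$. For small $\epsilon$, it encloses as many roots $T_0\lambda/\epsilon$ as eigenvalues of $\mathcal M$. Indeed, symmetry bounds the resolvent of $\mathcal M$ on the contour, so the error in Eq. (D5) can be scaled to zero without a root crossing it.

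**(ii)** In a stable equilibrium, every assembly has $F_\epsilon'(x_i)\le0$. To see this, perturb two of its neurons in opposite directions. Their effects on all population sums cancel, so the second term of Eq. (D4) is absent. The reduced equation becomes $\lambda(T_0+o(1))=\epsilon F_\epsilon'(x_i)$, and is real for real $\lambda$. It has a positive root if $F_\epsilon'(x_i)>0$.

### 3. The upper bound

We show that stability prevents the force from being too small, and that a force which is not too small has few zeros. The first step uses Fourier test vectors, as in work on synchronization [9]. The second makes quantitative the zero counting used in [7, 8].

Limits here refer to $\theta\to\infty$ at fixed $L$, with $\epsilon$ chosen afterward. Let $p$ be the least wavenumber with $p\ge q_c+q_0$. Set $Q=2p$ and $\mu=\max_q|\Omega(q)m_q|$. Note that $\Omega(p)\sim p^2e^{-p^2/3}$.

**Stability implies $\mu\ge e^{-Q^2/3}$.** Suppose otherwise. Splitting the Fourier series at $|q|=Q$ gives $\sup_{\mathbb R}|F'|=O(Q^2e^{-Q^2/3})=o(\Omega(p))$. The Rayleigh quotient of $\mathcal M$ at $\zeta_j=e^{ipx_j}$ is then

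$$
o(\Omega(p))+\sum_\eta\Omega(p-\eta)|m_\eta|^2.
$$

The term $\eta=0$ equals $\Omega(p)$. A negative term requires $|p-\eta|<q_c$, and hence $q_0<\eta<Q-q_0$. Since $\theta\le e^{p^2/2}$, such a term has

$$
|\Omega(p-\eta)|\le p^2e^{-p^2/3+5\eta(Q-\eta)/6}.
$$

Nonresonance gives $|q_c^2-\eta^2|\ge1$, so $|\Omega(\eta)|\ge\eta^2e^{-\eta^2/3}/3$. The assumed bound on $\mu$ then gives

$$
|m_\eta|^2\le9\eta^{-4}e^{-2(Q^2-\eta^2)/3}.
$$

The product of these two bounds is

$$
9p^2e^{-p^2/3}\eta^{-4}e^{-(Q-\eta)(4Q-\eta)/6}\le9p^2e^{-p^2/3}\eta^{-4}e^{-q_0Q/2}.
$$

The negative terms therefore sum to $o(\Omega(p))$, and $\mathcal M$ has an eigenvalue above $\Omega(p)/2$.

The first term of Eq. (D3) has norm $o(\Omega(p))$, and the second has trace norm at most $\sum_q|\Omega(q)|$. The number of eigenvalues above $\Omega(p)/4$ is thus bounded independently of $N$. Some point between $\Omega(p)/4$ and $\Omega(p)/2$ is then uniformly separated from the spectrum. Applying (i) to a contour in the right half-plane that passes through this point and surrounds the largest eigenvalue produces a growing mode. This contradicts stability.

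**The number of zeros.** Put $Y=Q/3$. Using $\mu\ge e^{-Q^2/3}$ and again splitting the series at $Q$, we have for small $\epsilon$

$$
\sup_{\mathbb R}|F_\epsilon'|\ge\mu/2,\qquad \sup_{|\operatorname{Im}x|=Y}|F_\epsilon'|\le CQ^2\mu\,e^{QY},
$$

where $C$ depends only on $L$.

Let $z_1,\dots,z_Z$ be the real zeros of $F_\epsilon'$ in one period, with multiplicity. The function $F_\epsilon'(x)/\prod_l\sin[q_0(x-z_l)/2]$ is analytic in the strip and has periodic modulus. Each sine has modulus at most $1$ on the real axis and at least $\sinh(q_0Y/2)$ on the boundary. The maximum principle gives

$$
\sinh(q_0Y/2)^Z\le2CQ^2e^{QY}.
$$

Therefore

$$
Z\le\frac{QY+O(\ln Q)}{q_0Y/2-1}=\frac{2Q}{q_0}+O(1)=2n_*+O(1).
$$

By Rolle's theorem, $F_\epsilon$ also has at most $Z$ zeros per period, with multiplicity. Equation (D2) now bounds the number of tuning curves.

By (ii), each assembly lies at a simple downward crossing or at a multiple zero of $F_\epsilon$. Suppose there are $n_1$ zeros of the first kind and $n_2$ of the second. There are at least $n_1$ upward crossings, each of multiplicity one or at least three. Hence $Z\ge2n_1+2n_2$, and there are at most $n_*+O(1)$ assemblies. This proves part (a).

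### 4. Equally spaced assemblies

Place $N/n$ neurons at each multiple of $L/n$, all with translates of one even tuning curve. Since $1-A_0$ is invertible on even functions, the implicit function theorem gives an exact equilibrium with tuning curve $G+O(\epsilon)$.

Here $m_q=1$ on $nq_0\mathbb Z$, and $m_q=0$ otherwise. On displacements that sum to zero within each assembly, $\mathcal M$ has the eigenvalue

$$
F'(0)=-\sum_{l\in\mathbb Z}\Omega(lnq_0),
$$

which is negative because $nq_0>q_c$. The other eigenvalues are

$$
F'(0)+\sum_{l\in\mathbb Z}\Omega(q+lnq_0),\qquad |q|\le nq_0/2\le q_c-q_0,
$$

with one for each residue of $q$ modulo $nq_0$. For $q\ne0$,

$$
-\Omega(q)\ge q_0^2e^{-q_c^2/3}\left(e^{q_0q_c/2}-1\right),
$$

whereas all positive values of $\Omega$ sum to $O(q_c^2e^{-q_c^2/3})$. These eigenvalues are therefore negative for large $\theta$. The value $q=0$ gives a simple zero eigenvalue.

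The set of eigenvalues does not depend on $N$. By (i), all roots of Eq. (D5) have negative real part, except for one simple root near zero. Translates of the equilibrium are also equilibria, so $\mathbf L(0)$ is singular and this root is exactly zero. This proves part (b) and completes the proof of Theorem 3. ∎

## References

[1] F. Emina and E. Kropff, Prospective coding and path integration emerge as equilibrium solutions of self-organizing neural networks with firing-rate adaptation, arXiv:2606.14649 (2026).

[2] Á. Ságodi, G. Martín-Sánchez, P. Sokół, and I. M. Park, Back to the continuous attractor, arXiv:2408.00109 (2024).

[3] A. Takeuchi and S. Amari, Formation of topographic maps and columnar microstructures in nerve fields, Biol. Cybern. **35**, 63 (1979).

[4] P. C. Bressloff, Spontaneous symmetry breaking in self-organizing neural fields, Biol. Cybern. **93**, 256 (2005).

[5] A. Bernacchia, Continuous or discrete attractors in neural circuits? A self-organized switch at maximal entropy, arXiv:0707.3511 (2007).

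[6] C. C. A. Fung, K. Y. M. Wong, and S. Wu, A moving bump in a continuous manifold, Neural Comput. **22**, 752 (2010).

[7] K. Fellner and G. Raoul, Stable stationary states of non-local interaction equations, Math. Models Methods Appl. Sci. **20**, 2267 (2010).

[8] J. A. Carrillo, A. Figalli, and F. S. Patacchini, Geometry of minimizers for the interaction energy with mildly repulsive potentials, arXiv:1607.08660 (2016).

[9] S. Ling, R. Xu, and A. S. Bandeira, On the landscape of synchronization networks: a perspective from nonconvex optimization, SIAM J. Optim. **29**, 1879 (2019).
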